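# How Many Purchase Paths Does Combinatorial Ski Rental Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

The optimal algorithm of Li et al. for *Combinatorial Ski Rental* (CSR) randomizes over purchase paths, with one candidate for every partition of the items into bundles. We ask how many paths are needed to come within $\varepsilon$ of the best competitive ratio of a given instance. The worst-case answer is $\varepsilon^{-3/2}$ up to a polylogarithmic factor, whatever the number of items and their prices. For the upper bound, we replace a randomized algorithm by a uniform mixture of $k$ deterministic strategies, increasing its expected cost by $O(k^{-2/3})\cdot\mathrm{OPT}(T)$ at all horizons $T$ simultaneously. The same replacement nearly preserves the consistency and robustness of learning-augmented algorithms. For the lower bound, we construct submodular instances on which every algorithm with $k$ paths loses $\Omega(k^{-2/3}/\log^{12}k)$, even with arbitrary path probabilities and random purchase times.

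## 1 Introduction

In the ski rental problem [8], a player who does not know the length of the season decides when to stop renting an item and buy it. In the CSR problem of Li et al. [10], there are many items, bundles are discounted, and purchases cannot be upgraded. The player must therefore also choose a *purchase path*, the sequence of bundles in which the items are acquired.

Li et al. show that committing to one path can be suboptimal. Their optimal algorithm, SOAC, computes a distribution over exponentially many paths. Yet in their three-item example and their software-bundle experiments, only two paths receive positive probability [10, Example 2 and Appendix G.4]. This suggests a question: *is a short list of paths always nearly optimal, and how long must the list be?*

**Prior work.** When purchases can be upgraded [20], one path suffices [10, Theorem 3]. Without upgrading, we know of no earlier instance-independent bound on the number of paths needed for near-optimality. Two general tools give instance-dependent bounds. (*i*) Sampling sparsifies a mixed strategy in a game with bounded payoffs to $O(\varepsilon^{-2}\log r)$ pure strategies, where $r$ is the number of adversary choices [1, 11]. This rate cannot be improved for general games [9]. In CSR, neither the payoffs nor the number of relevant horizons is uniformly bounded. (*ii*) Cosson and Massoulié [4] show that $n^2/\varepsilon$ deterministic strategies lose only a factor $1+\varepsilon$ in an $n$-state metrical task system. The natural states of CSR are the subsets of items.

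**Contributions.** We first give a procedure, *Sparse Path Mixing* (SPM), which shows that $O(\varepsilon^{-3/2})$ paths always suffice, each with fixed purchase times (Theorem 1). We then prove that the exponent $3/2$ is optimal (Theorem 2). In particular, no fixed number of paths is exactly optimal on all instances. The two theorems also determine the number of random bits that CSR needs, up to a lower-order term. Finally, we apply SPM to learning-augmented algorithms.

**Algorithmic ideas and technical novelty.** We divide each strategy into layers according to the money it has spent, and splice layers from different strategies. Allowing $r$ splices per layer costs $O(r/k)$. It also lets us balance the $k$ strategies over about $k/r$ layers at a time, which partial coloring does with error $O(\sqrt{k/r}/k)$. The two errors agree at $r=k^{1/3}$. For the lower bound, we encode a table of random purchase times in a submodular price function. A cheap path must follow the same column of the table for a long time, and no $k$ columns stay well balanced for that long.

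## 2 Problem Statement

### 2.1 The combinatorial ski rental problem

We use the model of [10]. An instance $\mathcal I=(\mathcal M,f,g)$ has $m$ items, a purchase cost $f$, and a daily rental rate $g$.

**Assumption 1.** *The function $g$ is additive, and each item has a positive rate.*

**Assumption 2.** *The function $f$ is monotone and submodular, with $f(\emptyset)=0<f(\mathcal M)$.*

The form of submodularity stated in [10] already implies monotonicity. Our upper bound uses only that $f$ is monotone and subadditive.

### 2.2 Online formulation

A deterministic *strategy* $a$ consists of a purchase path, which is an ordered partition $(S_1,\dots,S_l)$ of $\mathcal M$, and purchase days $1\le t_1\le\dots\le t_l$. If the season lasts $T$ days, it pays
$$C_a(T)=\sum_i\Big(f(S_i)\,\mathbf 1[t_i\le T]+g(S_i)\min\{T,t_i-1\}\Big).$$
A randomized algorithm $A$ is a distribution over strategies, with cost $\mathrm{ALG}(T;A)=\mathbb E_{a\sim A}C_a(T)$. It has a *completion time* $T_A$ if it surely owns all items by day $T_A$. It *uses $k$ paths* if its path takes at most $k$ values. This places no restriction on its purchase days.

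### 2.3 Offline optimal structure

The offline optimum is $\mathrm{OPT}(T)=\min_S\{f(S)+T\,g(\mathcal M\setminus S)\}$. It is nondecreasing and equals $f(\mathcal M)$ from some day $T_{\rm OPT}$ on. Let $\mathrm{CR}(A)=\sup_T\mathrm{ALG}(T;A)/\mathrm{OPT}(T)$. We write $\alpha^*(\mathcal I)$ for the infimum of $\mathrm{CR}(A)$ over all algorithms, and $\alpha_k(\mathcal I)$ for the infimum over algorithms using $k$ paths.

Suppose all purchases later than $T_{\rm OPT}$ are advanced to that day. Costs at earlier horizons do not change, and the expected cost at every other horizon becomes $\lim_T\mathrm{ALG}(T;A)\le \mathrm{CR}(A)f(\mathcal M)$. Only finitely many strategies finish by $T_{\rm OPT}$. Hence $\alpha^*(\mathcal I)$ is attained by an algorithm with a completion time.

## 3 Competitive Algorithms

Fix an algorithm $A$ with a completion time, and let $\Omega$ be its finite support. In describing and analyzing SPM, we scale costs so that $\mathrm{OPT}(1)=1$.

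### 3.1 Splicing strategies

To *follow* a strategy $a$ on day $t$ means to buy, as one bundle, all missing items that $a$ owns after its purchases on that day.

**Lemma 1 (Splicing).** *Suppose a player follows some strategy on each day. Its cost through day $T$ is at most $\sum_a C_a(t_a)$, where the sum ranges over the strategies followed so far and $t_a\le T$ is the last day on which $a$ was followed.*

**Lemma 2 (Doubling).** *There is a strategy $a^{\rm safe}$ with $C_{a^{\rm safe}}(T)\le4\,\mathrm{OPT}(T)$ for all $T$.*

Choose $J$ so that all strategies in $\Omega$ always cost less than $2^{J+1}$. For $0\le j\le J$, the fraction of *layer* $j$ that $a$ has spent is
$$\varphi_j(a,T)=\min\{1,\max\{0,\,2^{-j}C_a(T)-1\}\}.$$
Since $C_a(T)\ge\mathrm{OPT}(T)\ge1$,
$$C_a(T)=1+\sum_{j=0}^J2^j\varphi_j(a,T).\tag{1}$$

A *track* $x=(a_0,\dots,a_J)\in\Omega^{J+1}$ assigns a strategy to each layer. Its *level* on day $t$ is $\ell_x(t)=\min\{j:C_{a_j}(t)<2^{j+1}\}$, which is nondecreasing in $t$. We charge it for both spending and splicing:
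$$\psi_j(x,T)=\varphi_j(a_j,T)+\mathbf 1[j\ge1\text{ and }a_j\ne a_{j-1}].$$

**Lemma 3 (Balanced tracks).** *There is an absolute constant $C_0\geq 1$ such that, for every $k$, some tracks $x_1,\dots,x_k$ satisfy*
$$\sum_{i=1}^k\psi_j(x_i,T)\le k\,\mathbb E_{a\sim A}\varphi_j(a,T)+\Delta\quad\text{for all }j,T,\qquad\text{where }\Delta=C_0k^{1/3}.$$

### 3.2 The SPM algorithm

Balanced tracks alone are not enough, because the error $2^j\Delta$ in a high layer can be much larger than $\mathrm{OPT}(T)$.

**Example 1.** For one item with price $B$ and rent 1, the optimal algorithm buys on day 1 with probability $\Theta(1/B)$. If even one of $k$ equally likely strategies does so, their competitive ratio is at least $B/k$.

SPM therefore postpones the large purchases of the tracks that spend fastest.

> **Algorithm 1: SPM (Sparse Path Mixing)**
>
> **Input:** $\mathcal I$, $A$, $k$.
>
> 1. Take the $k$ tracks of Lemma 3, counted with multiplicity, and set $D=\lceil8\Delta\rceil$.
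> 2. For each $j\ge0$, let $B_j$ be the first $D$ tracks whose level exceeds $j$, breaking ties arbitrarily. If fewer than $D$ ever exceed $j$, take all that do.
> 3. Draw one track $x=(a_0,\dots,a_J)$ uniformly.
> 4. On day $t$, call $x$ *held for $j$* if $x\in B_j$, $\ell_x(t)\ge j$, and $\mathrm{OPT}(t)<2^j/16$. If $x$ is held for some $j$, follow $a^{\rm safe}$. Otherwise call $x$ *active* and follow $a_{\ell_x(t)}$.

Step 3 is the only random choice.

### 3.3 Theoretical results for competitive algorithms

**Theorem 1.** *There is an absolute constant $C$ with the following property. For every instance, every algorithm $A$ with a completion time, and every $k\ge1$, SPM gives a uniform mixture $A_k$ of $k$ deterministic strategies such that*
$$\mathrm{ALG}(T;A_k)\le\mathrm{ALG}(T;A)+Ck^{-2/3}\,\mathrm{OPT}(T)\quad\text{for all }T.$$
*In particular, $\alpha_k(\mathcal I)\le\alpha^*(\mathcal I)+Ck^{-2/3}$.*

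**Theorem 2.** *There is an absolute constant $c_0>0$ such that, for every sufficiently large $k$, some instance satisfies*
$$\alpha_k(\mathcal I)\ge\alpha^*(\mathcal I)+c_0\,k^{-2/3}/\log^{12}k.$$

An algorithm that uses at most $r$ random bits uses $2^r$ paths, so the theorems have the following consequence.

**Corollary 1.** *To guarantee ratio $\alpha^*(\mathcal I)+\varepsilon$ on every instance, $O(\varepsilon^{-3/2})$ paths suffice and $\Omega(\varepsilon^{-3/2}/\log^{18}(1/\varepsilon))$ are necessary. The worst-case number of random bits required is $\frac32\log_2(1/\varepsilon)+O(\log\log(1/\varepsilon))$.*

Theorem 1 follows from the next lemma, because $D=O(k^{1/3})$. Lemmas 1–4 are proved in Appendix B.

**Lemma 4 (Holding).** *For every $T$, the $k$ strategies of SPM have total cost at most $k\,\mathrm{ALG}(T;A)+20D\,\mathrm{OPT}(T)$.*

**Proof sketch of Theorem 2.** The instance has $k$ rounds of geometrically increasing prices. In each round, the composition of one bundle encodes a state of $O(\log k)$ bits. The prices reward keeping the same state across rounds. They also reward making one large purchase at a time specified by a random table, indexed by round and state. We set the offline benchmark to match the cost of a uniformly random state. An algorithm with $k$ paths must then spread its large purchases unevenly, change states, or depart from the table, and each option has a cost. Appendix C gives the full proof.

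## 4 Learning-Augmented Algorithms

A learning-augmented algorithm receives a prediction $y$ of $T$ and runs an algorithm $A_y$. It is $\mu$-consistent if its cost ratio is at most $\mu$ whenever $y=T$. It is $\beta$-robust if its cost ratio is always at most $\beta$. Since Theorem 1 holds at each horizon, applying it to each $A_y$ gives the following.

**Corollary 2.** *Suppose a $\mu$-consistent, $\beta$-robust algorithm has a completion time for each prediction, as LA-SOAC [10] does. Then there is a $(\mu+Ck^{-2/3})$-consistent, $(\beta+Ck^{-2/3})$-robust algorithm that mixes $k$ deterministic strategies for each prediction.*

The exponent cannot be improved. On the instance of Theorem 2, an optimal algorithm that ignores $y$ is $\alpha^*$-robust, while $k$ paths per prediction give robustness at least $\alpha_k$.

## 5 Conclusion

The worst-case loss from restricting a CSR algorithm to $k$ purchase paths is $k^{-2/3}$ up to a polylogarithmic factor. We have not determined that factor. SPM takes a randomized algorithm as input, so our results bound the size of a near-optimal solution and do not give a polynomial-time method for finding one from $f$ and $g$.

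## References

[1] I. Althöfer. On sparse approximations to randomized strategies and convex combinations. *Linear Algebra and its Applications*, 1994.

[2] Y. Azar, I. R. Cohen, and A. Roytman. Online lower bounds via duality. *SODA*, 2017.

[3] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[4] R. Cosson and L. Massoulié. Barely random algorithms and collective metrical task systems. *NeurIPS*, 2024.

[5] E. Dahlhaus, D. Johnson, C. Papadimitriou, P. Seymour, and M. Yannakakis. The complexity of multiterminal cuts. *SIAM Journal on Computing*, 1994.

[6] P. Damaschke. Nearly optimal strategies for special cases of on-line capital investment. *Theoretical Computer Science*, 2003.

[7] A. Gupta, V. Gurunathan, R. Krishnaswamy, A. Kumar, and S. Singla. Online discrepancy with recourse for vectors and graphs. *SODA*, 2022.

[8] A. Karlin, M. Manasse, L. McGeoch, and S. Owicki. Competitive randomized algorithms for nonuniform problems. *Algorithmica*, 1994.

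[9] P. Klein and N. Young. On the number of iterations for Dantzig–Wolfe optimization and packing-covering approximation algorithms. *SIAM Journal on Computing*, 2015.

[10] Z. Li, B. Sun, Z. Zhang, M. Hajiesmaili, B. Wu, L. Yang, and Y. Gao. Combinatorial ski rental problem: Robust and learning-augmented algorithms. *NeurIPS*, 2025.

[11] R. Lipton and N. Young. Simple strategies for large zero-sum games with applications to complexity theory. *STOC*, 1994.

[12] Z. Lotker, B. Patt-Shamir, and D. Rawitz. Rent, lease, or buy: Randomized algorithms for multislope ski rental. *SIAM Journal on Discrete Mathematics*, 2012.

[13] S. Lovett and R. Meka. Constructive discrepancy minimization by walking on the edges. *SIAM Journal on Computing*, 2015. arXiv:1203.5747.

[14] J. Matoušek. *Geometric Discrepancy*. Springer, 1999.

[15] T. Meng. Multislope ski rental: The deterministic ratio tends to 4, and how fast. arXiv:2612.13287.

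[16] N. Reingold, J. Westbrook, and D. Sleator. Randomized competitive algorithms for the list update problem. *Algorithmica*, 1994.

[17] J. Spencer, A. Srinivasan, and P. Tetali. The discrepancy of permutation families. Manuscript, 2001.

[18] S. Szarek. On the best constants in the Khinchin inequality. *Studia Mathematica*, 1976.

[19] R. Yan and T. Gan. How much initial randomness does paging need? arXiv:2612.40597.

[20] H. Zhang and V. Conitzer. Combinatorial ski rental and online bipartite matching. *EC*, 2020.

# Appendix

## A Related work

Online algorithms with a bounded number of random bits are called *barely random* [16]. Recent work studies their support size for metrical task systems [4] and paging [19]. For non-additive multislope ski rental, the worst-case ratio over instances is $e$ with randomization [2, 12] and 4 without it [6, 15]. Our comparison is instead with the optimal ratio of each individual instance.

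Several ingredients of our proofs are borrowed. Lemma 2 is the usual doubling argument, as in [6]. Repeated halving is standard in discrepancy theory [14]. Proposition 1 adapts the argument of [17] for families of permutations, using the partial coloring lemma of [13]. Colorings that change over time appear in [7], in a model with insertions and deletions. The anchors in Appendix C play the role of terminals in multiway cut [5]. Hiding a bounded perturbation under a strictly concave function is a standard way to obtain submodularity. Rapidly decreasing rental rates are used to force purchases in [2, 15].

## B Proof for Theorem 1

### B.1 Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Suppose $a$ is followed on day $t$ and was last followed on day $t'<t$. If there was no such day, put $t'=0$ and $C_a(0)=0$. The player's bundle is contained in the union of the bundles that $a$ bought on days $t'+1,\dots,t$. The player also rents a subset of what $a$ rents. By monotonicity and subadditivity, day $t$ costs at most $C_a(t)-C_a(t')$. These differences telescope. ∎

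*Proof of Lemma 2.* On the days with $2^j\le\mathrm{OPT}(t)<2^{j+1}$, follow an offline solution for the last such day. If there is no last such day, follow the strategy that buys $\mathcal M$ on day 1. If $2^j\le\mathrm{OPT}(T)<2^{j+1}$, Lemma 1 bounds the cost by $\sum_{i=0}^j2^{i+1}\le4\,\mathrm{OPT}(T)$. ∎

### B.2 Proof of Lemma 3

We use the following result [13, Theorem 4 of the arXiv version]. Let $v_1,\dots,v_r\in\mathbb R^N$ and $y^0\in[-1,1]^N$, and let $c_i\ge0$ satisfy $\sum_ie^{-c_i^2/16}\le N/16$. Then some $y\in[-1,1]^N$ has at least $N/2$ coordinates in $\{\pm1\}$ and satisfies $|\langle y-y^0,v_i\rangle|\le c_i\|v_i\|_2$ for all $i$. The cited statement gives coordinates within any small $\delta>0$ of $\pm1$, and this form follows by compactness.

Call a function on $[T_A]$ *tame* if it is a difference of two nondecreasing $[0,1]$-valued functions. Horizons in $[T_A]$ suffice here, since $\varphi_j$ and $\psi_j$ are constant afterwards.

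**Proposition 1.** *Let $F_{s,j}$ be tame for $s\in[N]$ and $j\in[L]$, and let $y^0\in[-1,1]^N$. Some $y\in[-1,1]^N$ has at least $N/2$ coordinates in $\{\pm1\}$ and satisfies $|\sum_s(y_s-y_s^0)F_{s,j}(T)|=O(\sqrt L)$ for all $j,T$.*

*Proof.* For each $j$, join the origin and the points $(F_{s,j}(T))_s$, $T=1,\dots,T_A$, by a polygonal curve. It lies in $[-1,1]^N$ and has $\ell_1$-length at most $2N$. Parametrize it by this length, and extend it constantly to $[0,2N]$.

For each $h\ge0$, take as constraint vectors the increments of these curves over the dyadic intervals of length $2^h$ in $[0,2N]$. There are at most $2NL/2^h$ such vectors. Each has $\ell_1$-norm at most $2^h$ and $\ell_\infty$-norm at most 2, hence $\ell_2$-norm at most $2^{(h+1)/2}$.

Put $h_0=\lceil\log_2(96L)\rceil$. Use threshold 0 for $h\ge h_0$, and threshold $6\sqrt i$ for $h=h_0-i$ with $i\ge1$. Since $e^{-36i/16}\le4^{-i}$, the sum in the hypothesis of [13] is at most
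$$2NL\,2^{-h_0}\Big(2+\sum_{i\ge1}2^{-i}\Big)\le N/16.$$
Every initial interval is a union of dyadic intervals of distinct lengths and a remainder of length less than 1. Its error is therefore at most $2+\sum_{i\ge1}6\sqrt i\,2^{(h_0-i+1)/2}=O(\sqrt L)$. ∎

**Proposition 2.** *Let $F_{i,j}$ be tame for $i\in[n]$ and $0\le j\le J$. There are signs $y_{i,j}$ such that*
$$\Big|\sum_iy_{i,j}F_{i,j}(T)\Big|=O(n^{1/3})\ \text{ for all }j,T,\qquad|\{i:y_{i,j}\ne y_{i,j-1}\}|=O(n^{1/3})\ \text{ for all }j\ge1.$$

*Proof.* We maintain a matrix $y$ with entries in $[-1,1]$. Each row is partitioned into intervals of layers, called *pieces*, and $y$ is constant on each piece. A piece is *live* if its value is not $\pm1$. Initially $y=0$ and each row is one piece.

Let $P=\lceil\log_8n\rceil$. We run phases $p=P,\dots,0$ with this invariant: at the start of phase $p$, any interval of at most $4^p$ layers meets at most $8^p$ live pieces. It holds for $p=P$.

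*Cutting.* Each layer lies in at most $8^p$ live pieces. As the pieces are intervals, we can color them with $1,\dots,8^p$ so that overlapping live pieces have different colors. Cut each live piece of color $c$ immediately before every layer $j\equiv c\pmod{4^p}$. This makes at most $2^p$ cuts at each boundary between layers. Every live piece now has at most $4^p$ layers, and any $4^p$ consecutive layers meet at most $2\cdot8^p$ live pieces.

*Rounding.* Partition the layers into windows of length $4^p$, and group the live pieces by the window in which they start. A group has at most $2\cdot8^p$ pieces and touches at most $2\cdot4^p$ layers. Apply Proposition 1 six times to each group, each time with one variable for every piece that is still live. A piece in row $i$ carries $F_{i,j}$ on its own layers and zero elsewhere. Each layer meets at most two groups, so its signed sum changes by $O(2^p)$.

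At most $8^p/32$ pieces of each group remain live. For $p\ge1$, any $4^{p-1}$ consecutive layers meet at most three groups, and $3\cdot8^p/32\le8^{p-1}$. This restores the invariant. After phase 0, no piece is live. Signs change only at cuts, so both quantities in the statement are $O(\sum_{p\le P}2^p)=O(n^{1/3})$. ∎

*Proof of Lemma 3.* Given $2n$ tracks, pair them as $(x_i,x_i')$. Apply Proposition 2 to $F_{i,j}(T)=\frac12(\psi_j(x_i,T)-\psi_j(x_i',T))$. Form a track $\tilde x_i$ whose entry $j$ comes from $x_i$ if $y_{i,j}=1$ and from $x_i'$ otherwise. Its charge in layer $j$ is at most the charge of the chosen track plus $\mathbf 1[j\ge1,\ y_{i,j}\ne y_{i,j-1}]$. Hence
$$\sum_i\psi_j(\tilde x_i,T)\le\frac12\sum_i\big(\psi_j(x_i,T)+\psi_j(x_i',T)\big)+O(n^{1/3}).$$

Choose $R$ with $2^R\ge|\Omega|$. Start with $2^Rk$ constant tracks, of which at most $2^Rk\Pr_A(a)+1$ use any given strategy $a$. Their total charge exceeds $2^Rk\,\mathbb E\varphi_j(a,T)$ by at most $|\Omega|$. After $R$ halvings, $k$ tracks remain, and their excess is at most
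$$2^{-R}|\Omega|+\sum_{r=0}^{R-1}2^{-r}\,O\big((2^rk)^{1/3}\big)=O(k^{1/3}).\qquad∎$$

### B.3 Proof of Lemma 4

Fix $T$, and put $\varphi_j=\psi_j=0$ for $j>J$. We apply Lemma 1 to each track and bound its active and held days separately.

*Active days.* Suppose the last active day of $x$ up to $T$ is $t$, at level $\ell$. Consider an earlier strategy $a\ne a_\ell$ that was last followed at level $i$. Let $j\in(i,\ell]$ be the first index with $a_j\ne a$. This strategy contributes less than $2^{i+1}\le2^j$, which we charge to the splice at $j$. Different strategies are charged to different splices. The last strategy contributes
$$C_{a_\ell}(t)\le2^\ell\big(1+\varphi_\ell(a_\ell,t)\big)=1+\sum_{j\le\ell}2^j\varphi_j(a_j,t),$$
because $\varphi_j(a_j,t)=1$ for $j<\ell$. The active cost of $x$ is therefore at most
$$1+\sum_{j\le\ell}2^j\psi_j(x,T).\tag{2}$$

Let $q$ be the least integer with $\mathrm{OPT}(T)<2^q/16$, so that $2^q\le32\,\mathrm{OPT}(T)$. Let $h\ge0$ be the least integer such that fewer than $D$ tracks have level above $h$ on day $T$. The definitions give two facts.

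1. If $j\ge h$, every track whose level exceeds $j$ on day $T$ belongs to $B_j$.
2. If $j\ge q$, no track in $B_j$ has been active at a level $\ge j$ by day $T$.

Thus no track has been active above level $\max\{h,q\}$. By (1), (2), and Lemma 3, the total active cost is at most
$$k\,\mathrm{ALG}(T;A)+2\Delta\cdot2^{\max\{h,q\}}.\tag{3}$$
If $h>q$, we may subtract $D2^{h-1}$ from (3). Indeed, $B_{h-1}$ has $D$ members, each with $\psi_{h-1}(x,T)\ge1$, and by the second fact this layer is absent from their bound (2).

*Held days.* By Lemma 2, the held days of a track cost at most $4\,\mathrm{OPT}(t)$, where $t\le T$ is its last held day. Suppose it was held for $j$ on that day. If $j<h$, this cost is below $2^j/4$, and each $j$ accounts for at most $D$ tracks. If $j\ge h$, the track belongs to $B_h$: directly when $j=h$, and by the first fact when $j>h$. The total held cost is at most $D2^h/4+4D\,\mathrm{OPT}(T)$.

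If $h>q$, the terms involving $2^h$ sum to $(2\Delta-D/2+D/4)2^h\le0$. If $h\le q$, the error terms other than $4D\,\mathrm{OPT}(T)$ sum to at most $(2\Delta+D/4)2^q\le16D\,\mathrm{OPT}(T)$. Both cases give the lemma. ∎

## C Proof for Theorem 2

Notation in this appendix is independent of Appendix B. Throughout, $k$ is large and implied constants are absolute. Put $b=\lceil2\log_2k\rceil$ and $N=2^b$. Let $n$ be the power of two in $[k^{1/3},2k^{1/3})$, and put $d=2n$.

We choose a table (C.1), encode it in a problem with deadlines (C.2), analyze that problem (C.3), and convert it to CSR (C.4).

### C.1 A table that few states cannot balance

A *state* is an element of $\{0,1\}^b$, and $s^*$ denotes a uniformly random state. For a sequence $\mathbf s=(s_1,\dots,s_k)$ of states, let $\mathrm{sw}(\mathbf s)=|\{u<k:s_u\ne s_{u+1}\}|$. For $[d]$-valued random variables, put
$$W(X,Y)=\frac1d\sum_{i=1}^{d-1}\big|\Pr(X\le i)-\Pr(Y\le i)\big|.$$
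This satisfies the triangle inequality, and $W(X,Y)\le\mathbb E|X-Y|/d$.

**Proposition 3.** *There are maps $h_1,\dots,h_k:\{0,1\}^b\to[d]$ such that every random sequence $\mathbf s$ in which each $s_u$ takes at most $k$ values satisfies*
$$b^2\,\mathbb E\,\mathrm{sw}(\mathbf s)+\sum_uW\big(h_u(s_u),h_u(s^*)\big)=\Omega(k^{1/3}).$$

*Proof.* We use two standard inequalities, in which the $\epsilon_i$ are fresh independent uniform signs. Khintchine's inequality [18] states that $\mathbb E|\sum_i\epsilon_iv_i|\ge\|v\|_2/\sqrt2$. Symmetrization followed by contraction [3, Section 11.3] gives, for independent bounded random functions $X_i$ of a parameter $\mu$,
$$\mathbb E\sup_\mu\sum_i\big(\mathbb E|X_i(\mu)|-|X_i(\mu)|\big)\le2\,\mathbb E\sup_\mu\sum_i\epsilon_iX_i(\mu).\tag{4}$$

Partition the states into equal cells $\Sigma_1,\dots,\Sigma_n$. Draw independent uniform signs $\xi_u(s)$. For $s\in\Sigma_j$, set $h_u(s)=2j-1$ if $\xi_u(s)=1$, and $h_u(s)=2j$ otherwise.

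The claim is immediate when $\mathbb E\,\mathrm{sw}(\mathbf s)>n/b^2$. Let $\mathcal C$ be the set of marginal laws $\mu=(\mu_1,\dots,\mu_k)$ of random sequences with $\mathbb E\,\mathrm{sw}(\mathbf s)\le n/b^2$. Define
$$X_{u,j}(\mu)=\sum_{s\in\Sigma_j}\xi_u(s)\big(\mu_u(s)-1/N\big).$$

*Uniform control over $\mathcal C$.* The $X_{u,j}$ are independent and symmetric. Their $1/N$ terms have mean zero and do not depend on $\mu$. So the right side of (4) equals $2\,\mathbb E\sup_{\mathcal C}\sum_u\langle\xi_u,\mu_u\rangle$.

Put $\rho=\sqrt{n/(kb)}$ and $\nu=\ln(N/\rho^2)=O(b)$. Let $Q$ be the maximum of $\rho\sum_u\xi_u(s_u)-\nu\,\mathrm{sw}(\mathbf s)$ over deterministic sequences. By Jensen's inequality,
$$\mathbb EQ\le\ln\sum_{\mathbf s}e^{\rho^2k/2-\nu\,\mathrm{sw}(\mathbf s)}\le\ln\Big(Ne^{\rho^2k/2}(1+Ne^{-\nu})^k\Big)\le\ln N+\tfrac32\rho^2k=O(n/b).$$
Every $\mu\in\mathcal C$ has $\rho\sum_u\langle\xi_u,\mu_u\rangle\le Q+\nu n/b^2$. The right side of (4) is therefore $O(\sqrt{nk/b})$. We can thus fix signs for which
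$$\sum_{u,j}|X_{u,j}(\mu)|\ge\sum_{u,j}\mathbb E_\xi|X_{u,j}(\mu)|-O\big(\sqrt{nk/b}\big)\quad\text{for all }\mu\in\mathcal C.\tag{5}$$

*Small supports.* Suppose each $\mu_u$ has support size at most $k$, and write $m_{u,j}=\mu_u(\Sigma_j)$. For each $u$, at least $n/2$ cells contain at most $2k/n$ support points. In such a cell, the Khintchine and Cauchy–Schwarz inequalities give
$$\mathbb E_\xi|X_{u,j}|\ge\tfrac12m_{u,j}\sqrt{n/k}-1/\sqrt{Nn}.$$
Considering separately $m_{u,j}\le1/(2n)$ and $m_{u,j}>1/(2n)$, we obtain
$$|m_{u,j}-1/n|+\mathbb E_\xi|X_{u,j}|\ge\frac1{4\sqrt{nk}}-\frac1{\sqrt{Nn}}.$$
Since $N\ge k^2$, summing and using (5) gives
$$\sum_{u,j}\big(|m_{u,j}-1/n|+|X_{u,j}(\mu)|\big)\ge\big(\tfrac18-o(1)\big)\sqrt{nk}.\tag{6}$$

Fix $u$, and let $\delta_i=\Pr(h_u(s_u)\le i)-\Pr(h_u(s^*)\le i)$. Then $m_{u,j}-1/n=\delta_{2j}-\delta_{2j-2}$ and $X_{u,j}=2\delta_{2j-1}-\delta_{2j-2}-\delta_{2j}$. The left side of (6) is thus at most $4d\sum_uW(h_u(s_u),h_u(s^*))$. Finally, $\sqrt{nk}/d=\Theta(k^{1/3})$. ∎

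### C.2 An instance with deadlines

Time consists of *slots* $(u,i)$, with $u\in[k]$ and $0\le i\le d$, in lexicographic order. *Round* $u$ has scale $w_u=8^u$ and the following *main items*.

| Item | Deadline | Homes |
|---|---|---|
| Hub $H_u$ | $(u,0)$ | none |
| Clock $K_u$ | $(u,d)$ | none |
| Timer $z_{u,i}$, for $i\in[d]$ | $(u,i-1)$ | $H_u,K_u$ |
| Link $(u,v,\beta)$, for $v\in[k]$ at distance 1 or 2 from $u$, and $\beta\in[b]$ | $(\max\{u,v\},0)$ | $H_u,H_v$ |

Hubs and clocks are *anchors*. Timers and links are *ordinary*. Put $\theta_e=1/d$ for timers and $\theta_e=1$ for the other main items.

The link $(u,v,\beta)$ *displays* the symbol $(\beta,0)$ at $H_u$ and the symbol $(\beta,1)$ at $H_v$. For a set $S$, let $V_u(S)$ be the set of symbols that its links display at $H_u$, and let $Z_u(S)=\{i:z_{u,i}\in S\}$. We identify a state $s$ with the symbol set $\{(\beta,s_\beta):\beta\in[b]\}$. Take the maps of Proposition 3, and put $h_u(V)=0$ when $V$ is not a state. With $[0]=\emptyset$, define
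$$G_u(V,Z)=b^3|V|-|V|^2+\frac{(5b-2|V|)\,|Z|+\big|Z\,\triangle\,[h_u(V)]\big|}{d}.$$

We check that $G_u$ is monotone and submodular. The symmetric-difference term, divided by $d$, lies in $[0,1]$ and changes by $\pm1/d$ when a timer is added. The mixed second difference of $G_u$ is therefore at most $-2+2=0$ for two symbols, at most $-2/d+2/d=0$ for a symbol and a timer, and zero for two timers. Since $|V|\le2b$, the marginal of a symbol lies in $[0,b^3]$, and that of a timer lies in $[1/d,b^3/d]$. Also $G_u(\emptyset,\emptyset)=0$, so $G_u\le3b^4$.

Let $\mathcal N_u=\{K_u\}\cup\{H_v:1\le|u-v|\le2\}$, and put
$$R_u(S)=\min\big\{3b^4,\ G_u(V_u(S),Z_u(S))+3b^4|S\cap\mathcal N_u|\big\}.$$
For an ordinary item $e$, its *guard* $\chi_e(S)$ is 1 if $S$ contains $e$ or one of its homes, and 0 otherwise. Define
$$f_u(S)=w_u\Big(R_u(S)+b^4\sum_e\theta_e\chi_e(S)+b^6|S\cap\{H_u,K_u\}|\Big),\qquad f_0=\sum_{u=1}^kf_u,$$
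where $e$ ranges over the ordinary items of round $u$. Truncation preserves monotone submodularity, as does the map from links to their symbols. So each $f_u$ is monotone and submodular. We have $f_u\le F_u:=3b^6w_u$. An anchor of round $u$ has singleton price $(b^6+O(b^5))w_u$ under $f_0$. Any item $e$ of that round has singleton price $O(b^6)\theta_ew_u$.

A *schedule* $a$ partitions the main items into blocks and assigns each block a slot no later than the deadline of any of its items. Blocks may share a slot. Let $C_a(t)$ be the total $f_0$-price of the blocks in slots up to $t$. Let $V_u(a)$ be the value of $V_u$ on the block containing $H_u$. Put $s_u(a)=V_u(a)$ if this is a state, and $s_u(a)=0^b$ otherwise. The sequence $\mathbf s(a)$ depends only on the partition.

A schedule is *regular* if it satisfies these conditions:

- Each $H_u$ is in slot $(u,0)$, and each $K_u$ is in a slot $(u,\tau_u)$ with $\tau_u\in[d]$.
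- Each link is in the block of one of its homes.
- The timer $z_{u,i}$ is with $H_u$ if $i\le\tau_u$, and with $K_u$ otherwise.

In a regular schedule, the block of $K_u$ costs exactly $\kappa w_u$, where $\kappa=b^6+4b^4$. The block of $H_u$ costs $w_uG_u(V_u(a),[\tau_u])$ plus an amount independent of the schedule. To see this, note that it activates exactly the guards of items with home $H_u$. It also saturates $R_v$ for $1\le|u-v|\le2$ and gives $R_v=0$ for $|u-v|>2$.

The *pure schedule* of a state $s$ is the regular schedule with $\tau_u=h_u(s)$ that puts $(u,v,\beta)$ with $H_u$ if $s_\beta=0$, and with $H_v$ otherwise. It has $V_u=s$ for every $u$. Let $c(t)$ be the expected cost through slot $t$ of the pure schedule of $s^*$.

### C.3 Few partitions cannot match the cost curve

Give the slots decreasing weights
$$p_{(u,0)}=\frac1{w_u},\qquad p_{(u,i)}=\frac1{w_u}\Big(\frac12-\frac{3bi}{d\kappa}\Big)\in\Big[\frac1{4w_u},\frac1{2w_u}\Big]\quad(i\in[d]).$$
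Let $y_t=p_t-p_{t+1}$, where $t+1$ is the next slot and $p=0$ after the last slot. Write $\|F\|=\sum_ty_t|F(t)|$ and
$$L(a)=\|C_a\|=\sum_{\text{blocks }S}p_{\mathrm{slot}(S)}f_0(S).$$
For a regular schedule, with $V_u=V_u(a)$, the block prices above give
$$L(a)=\text{const}+\sum_u\big(b^3|V_u|+r_u\big),\qquad r_u=-|V_u|^2+\frac{2(b-|V_u|)\tau_u+|\tau_u-h_u(V_u)|}{d}.\tag{7}$$
All pure schedules have $|V_u|=b$ and $r_u=-b^2$. They therefore share one value $L^*=\|c\|$, which is $O(b^6k)$. Put $\Gamma(a)=L(a)-L^*+2b^4$.

**Proposition 4.** *Every regular schedule satisfies*
$$\Gamma(a)\ge\mathrm{sw}(\mathbf s(a))+\frac1d\sum_u|\tau_u-h_u(s_u(a))|.$$

*Proof.* Every link $(u,v,\beta)$ has $(\beta,0)\in V_u$ or $(\beta,1)\in V_v$. Call it *double* if both hold, and let $X$ be the number of double links. There are $b(4k-6)$ links, and at most four display a given symbol at a given hub. Hence $4\sum_u|V_u|\ge b(4k-6)+X$.

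Call $u$ *calm* if $u\le k-2$ and no link between two of $H_u,H_{u+1},H_{u+2}$ is double. The number $B$ of other rounds is at most $2X+2$. If $u$ is calm, then for each $\beta$ and all distinct $v,v'\in\{u,u+1,u+2\}$, exactly one of $(\beta,0)\in V_v$ and $(\beta,1)\in V_{v'}$ holds. Comparing any two indices with the third shows that $V_u=V_{u+1}=V_{u+2}$ and that this set is a state.

Thus $r_u=-b^2+|\tau_u-h_u(s_u)|/d$ in calm rounds, while $r_u\ge-5b^2$ in all rounds. By (7),
$$L(a)-L^*\ge\frac{b^3(X-6b)}4-4b^2B+\sum_{u\text{ calm}}\frac{|\tau_u-h_u(s_u)|}d.$$
Since $X\ge(B-2)/2$, the first two terms sum to at least $2B-2b^4$. Calm rounds have $s_u=s_{u+1}$, and every other round contributes at most 2 to the right side of the proposition. ∎

**Proposition 5.** *Every schedule $a$ has $\Gamma(a)\ge0$. Moreover, there is a regular schedule $a'$, with clock times $\tau_u$, such that*
$$\|C_a-C_{a'}\|=O(b^6)\,\Gamma(a),\qquad\mathrm{sw}(\mathbf s(a))+\frac1d\sum_u|\tau_u-h_u(s_u(a))|=O(\Gamma(a)).$$

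*Proof.* We move one item at a time, in three stages, always respecting deadlines. We show that moving an item $e$ of round $u$ from slot $t$ decreases $L$ by at least $\theta_ew_up_t$.

1. Move each hub scheduled before $(u,0)$, and each clock scheduled before $(u,1)$, to a new singleton block at its deadline. The slot weight falls by a factor of at least 2. Removal saves at least $b^6w_up_t$, and the new block adds at most $(b^6+O(b^5))w_up_t/2$. After this stage, no two anchors share a block.

2. Move each ordinary item whose block contains neither home to the block of $H_u$. Its deadline gives $w_up_t\ge1/64$. Removal saves at least the guard term $b^4\theta_ew_up_t$. Insertion changes only $R_u$, because $H_u$ already activates the guard and saturates any other $R_v$ that depends on $e$. It adds at most $b^3\theta_e\le64b^3\theta_ew_up_t$.

3. Move each timer $z_{u,i}$ with $i>\tau_u$ that is with $H_u$ to the block of $K_u$. This saves at least $1/d=\theta_ew_up_t$ and adds nothing.

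Timers with $i\le\tau_u$ cannot be with the clock, because of their deadlines. The resulting schedule $a'$ is therefore regular. Proposition 4 gives $\Gamma(a)\ge\Gamma(a')\ge0$, so the total decrease in $L$ is at most $\Gamma(a)$.

By submodularity, a move from $t$ to $t'$ changes the cost curve by at most $(p_t+p_{t'})f_0(\{e\})$ in norm. Since $p_{t'}\le64p_t$, this is $O(b^6)$ times the decrease in $L$. This proves the first bound.

Moving a clock or timer changes no state. Moving a hub or link changes at most two states and decreases $L$ by at least $1/64$. Hence $\mathbf s(a)$ and $\mathbf s(a')$ differ in $O(\Gamma(a))$ positions. Each difference changes the second expression by at most 3, so Proposition 4 applied to $a'$ proves the second bound. ∎

**Proposition 6.** *If the partition of a random schedule $a$ takes at most $k$ values, then*
$$\Xi:=\sum_ty_t\big(\mathbb EC_a(t)-c(t)\big)_+=\Omega(k^{1/3}/b^6).$$

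*Proof.* Put $\Xi'=\Xi+2b^4$. Then $\mathbb E\Gamma(a)\le\Xi'$. Since $\Gamma\ge0$, we also have
$$\|\mathbb EC_a-c\|=2\Xi-(\mathbb EL(a)-L^*)\le2\Xi'.$$
Take $a'$ from Proposition 5, and put $F=\mathbb EC_{a'}-c$. Then $\|F\|=O(b^6\Xi')$.

Every regular schedule satisfies $C(u,i)-C(u,0)=\kappa w_u\mathbf 1[\tau_u\le i]$. Also $y_{(u,0)}\ge1/(2w_u)$, and $y_{(u,i)}=3b/(d\kappa w_u)$ for $1\le i<d$. Consequently,
$$W(\tau_u,h_u(s^*))=\frac1{d\kappa w_u}\sum_{i=1}^{d-1}|F(u,i)-F(u,0)|\le\sum_{i=0}^{d-1}y_{(u,i)}|F(u,i)|.$$
Summing over $u$ and using the second bound of Proposition 5 gives
$$\sum_uW\big(h_u(s_u(a)),h_u(s^*)\big)=O(b^6\Xi'),\qquad\mathbb E\,\mathrm{sw}(\mathbf s(a))=O(\Xi').$$
Each $s_u(a)$ takes at most $k$ values, so Proposition 3 gives $\Xi'=\Omega(k^{1/3}/b^6)$. The term $2b^4$ is negligible. ∎

### C.4 From deadlines to rental rates

We now add items so that the offline optimum is essentially a constant multiple of $c$.

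**Prices.** Let $\gamma=2^{-14}$. For each slot $t$, add a group of *fillers* with deadline $t$ and total price $(c(t)-c(t-1))/\gamma$, where $c=0$ before the first slot. Each group has an even number of items, possibly zero, with equal prices of at most $1/k$. Add one initial item of price 1. Let $\pi$ be the additive price function of these new items, with $\pi=0$ on main items. The functions $f_u$ ignore the new items.

For $4\le u\le k$, let $\Pi_u'$ be the first half of group $(u-3,0)$, and let $\Pi_u''$ be the second half of group $(u-2,0)$. The sets $\Pi_u=\Pi_u'\cup\Pi_u''$ are disjoint. Since $c$ increases by at least $b^6w_v$ at $(v,0)$, both halves have price at least $16b^6w_u\ge5F_u$. Define
$$f(S)=\pi(S)+\sum_{u=1}^3f_u(S)+\sum_{u=4}^k\min\{f_u(S),\pi(\Pi_u\setminus S)\}.$$
Adding $\pi(S\cap\Pi_u)$ to the $u$th minimum gives $\min\{f_u(S)+\pi(S\cap\Pi_u),\,\pi(\Pi_u)\}$. Thus $f$ is a sum of monotone submodular functions.

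Let $\mathcal M_t$ consist of the initial item and all items with deadline at most $t$. The function $f_u$ depends only on items with deadline at least $(u-2,0)$. So each minimum vanishes on $\mathcal M_t$, and
$$f(\mathcal M_t)\le c(t)/\gamma+O(b^6).\tag{8}$$

**Rental rates.** Arrange the items in *steps* $r=1,2,\dots$ as follows. For each slot $t$ in order, give each of its fillers its own step, and then put all main items with deadline $t$ in one *main step*. Items in step $r$ have rate $\Lambda^{1-2r}$, and the initial item has rate 1. Here $\Lambda$ is an integer with $\Lambda\ge2kmf(\mathcal M)$. This is not circular, since $m$ and $f$ are already fixed.

Put $D_r=\Lambda^{2r}$ for $r\ge0$, and let $T_t$ be this value for the main step of slot $t$. Through day $D_r$, renting an item of step $r$ costs $\Lambda$, while renting an item of a later step costs at most $1/\Lambda$.

**An algorithm with many paths.** Draw $s^*$ and buy the initial item on day 1. On day $D_{r-1}+1$, buy the filler of step $r$. If $r$ is instead the main step of slot $t$, buy the block that the pure schedule of $s^*$ assigns to $t$, if there is one. The total rent is at most $m/\Lambda\le1/k$.

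Fix $T$. Let $P\ge1$ be the total price of the initial item and the fillers in steps with $D_r\le T$. Renting any of these items through $T$ costs at least its price, and $f\ge\pi$. Hence $\mathrm{OPT}(T)\ge P$. The algorithm has spent at most $P+1/k$ on the new items. If its latest main step belongs to slot $t$, its expected spending on main items is at most $c(t)\le\gamma P$. Therefore
$$\alpha^*(\mathcal I)\le1+\gamma+2/k.\tag{9}$$

**Algorithms with $k$ paths.** Let $A$ use $k$ paths. By (9), we may assume $\mathrm{CR}(A)\le2$. By Markov's inequality, the probability that some item of some step $r$ is still unbought after day $D_r$ is at most $2mf(\mathcal M)/\Lambda\le1/k$. Condition on this not happening. The resulting algorithm still uses $k$ paths, and its ratio is at most $\mathrm{CR}(A)+O(1/k)$. Let $\eta\ge0$ be the least number such that this ratio is at most $1+\gamma+\eta$.

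Assign each bundle to the first slot $t$ for which it is bought by day $T_t$. We ignore a bundle containing only the initial item. All deadlines are respected. Restricting bundles to main items gives a random schedule $a$ with at most $k$ partitions.

Let $\mathrm{Early}(t)$ be the price of fillers bought by slot $t$ whose deadlines are later than $t$. Let $\mathrm{Reb}(t)$ be the sum of the rebates $(f_u(S)-\pi(\Pi_u\setminus S))_+$ over $u\ge4$ and bundles $S$ bought by slot $t$. The cost at horizon $T_t$ is at least
$$C_a(t)+c(t)/\gamma+\mathrm{Early}(t)-\mathrm{Reb}(t).$$
By (8), $\mathrm{OPT}(T_t)\le c(t)/\gamma+O(b^6)$. Hence
$$\mathbb E\big[C_a(t)-c(t)+\mathrm{Early}(t)-\mathrm{Reb}(t)\big]\le\zeta(t):=\eta\,c(t)/\gamma+O(b^6),\tag{10}$$
where $\zeta\ge0$ and $\|\zeta\|=O(b^6(\eta k+1))$.

We claim that $\|\mathrm{Early}\|\ge2\|\mathrm{Reb}\|$ in every outcome. Suppose a bundle $S$ in slot $t$ earns a positive rebate for $u$. That rebate contributes at most $F_up_t$ to $\|\mathrm{Reb}\|$. Since $\pi(\Pi_u\setminus S)<F_u$, the bundle meets $\Pi_u'$, which forces $t\le(u-3,0)$. It also contains fillers from $\Pi_u''$ of total price at least $4F_u$. These contribute at least $4F_u(p_t-p_{(u-2,0)})\ge2F_up_t$ to $\|\mathrm{Early}\|$. No filler is counted twice, which proves the claim.

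Multiply (10) by $y_t$ and sum over $t$. Since $L(a)\ge L^*-2b^4$ by Proposition 5, the claim gives $\mathbb E\|\mathrm{Reb}\|\le\|\zeta\|+2b^4$. Using (10) again, now with $\mathrm{Early}\ge0$, gives
$$\Xi\le\|\zeta\|+\mathbb E\|\mathrm{Reb}\|=O\big(b^6(\eta k+1)\big).$$
Proposition 6 forces $\eta=\Omega(k^{-2/3}/b^{12})$. By (9),
$$\mathrm{CR}(A)-\alpha^*(\mathcal I)\ge\eta-O(1/k)=\Omega\big(k^{-2/3}/\log^{12}k\big).$$
This proves Theorem 2. ∎
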